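\documentclass[sigconf,nonacm]{acmart}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{Only One Exchange Matters: A Short Proof of the Single-Window Guarantee for Human-in-the-loop Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A review platform that publishes every observation at once stops its myopic users from exploring as soon as one of them finds an above-average option. Hu and Duan showed that the platform can do better by blocking communication at chosen times. Their main theorem says that the best single initial blocking window can be found in linear time, approximates the optimal schedule within a ratio that tends to one as the population grows, and improves on centralized communication by an amount linear in the horizon. Their proof depends on a long slot-by-slot computation of social welfare. We give a short, self-contained proof of the whole theorem, with the same ratio. We run all schedules on one table of rewards and observe that only one exchange of information affects the outcome, namely the first one after an above-average option is discovered. The gain of a schedule then splits over its windows, and neither its own welfare nor the centralized welfare has to be computed.
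\end{abstract}

\keywords{Incentivized exploration, Myopic agents, Communication restriction, Coupling}
\maketitle

\section{Introduction}

On rating and navigation platforms, the people who read recommendations also generate the data behind them. Such human-in-the-loop learning (HILL) works only if some users try unfamiliar options. A user who cares about her present reward has no reason to do so once she hears of a good option. Prompt sharing can therefore lock the whole population into its first acceptable discovery.

One line of research restores exploration by controlling what users are told. For example, Kremer et al.~\cite{kremer} design incentive-compatible recommendations for options with deterministic rewards, Mansour et al.~\cite{mansour} treat stochastic rewards, and Immorlica et al.~\cite{immorlica} show each user a preselected part of the history. Barnea et al.~\cite{barnea} use access to information to sustain collaboration among long-lived strategic agents. The cost of sharing also appears in collective search. Bernstein et al.~\cite{bernstein} find experimentally that groups benefit from interacting only intermittently, and Nakajima~\cite{nakajima} weighs pooled information against the independent attempts that pooling removes.

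The work closest to ours is that of Hu and Duan~\cite{hd}, whose platform simply chooses the time slots in which agents may communicate. Their main theorem \cite[Theorem~3.5]{hd} states that one initial no-communication window is nearly optimal for myopic agents. Theirs is the only proof of it that we know. Most of its length goes into a formula for the welfare of an arbitrary schedule \cite[Appendices~A and~C]{hd}. They compute the centralized welfare, partition the possible histories, and sum over the number of agents who succeed in a window. They then evaluate the expected reward in each type of slot, first for one window and then for many, and regroup the integrals until the centralized welfare reappears.

We avoid this computation by subtracting the centralized rewards before taking expectations. Our contributions are the following.

\begin{itemize}
\item \emph{One description for all schedules}: On a common table of rewards, the time of the first good discovery does not depend on the schedule. The schedule only decides when that discovery is first shared (Lemma~\ref{path}). Hence at most one window affects any outcome, and the welfare formula follows from a single pathwise identity (Proposition~\ref{gain}).

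\item \emph{A short proof of the full theorem}: We obtain the running time, the approximation ratio, asymptotic optimality and the linear gain (Theorem~\ref{main}). The ratio holds both for welfare and for the gain over centralized communication. The proof assumes no result of~\cite{hd} and needs no description of the optimal schedule.
\end{itemize}

The model, the algorithm, the welfare formula and the theorem are due to Hu and Duan. So is the last step of the ratio bound, which compares each window with the best single window and adds up geometric weights \cite[Appendix~D]{hd}. Drawing all rewards in advance is a standard device in bandit theory (e.g., \cite[Chapter~4]{ls}). What is new here is the pathwise derivation. The separate results of~\cite{hd} on non-myopic agents are outside our scope.

\section{System Model and Problem Formulation}\label{S2}

This section recalls the model of~\cite{hd} for myopic agents and then states the platform's design problem.

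\subsection{System Model for Myopic Agents}

There are $N\ge2$ agents, who act in slots $0,1,\ldots,T$ with $T\ge2$. Each option has a fixed reward, drawn independently from a distribution function $F$ with support $[0,1]$ and mean $\mu$. In every slot an agent either \emph{exploits} an option whose reward she knows or \emph{explores} a new one. As in the analysis of~\cite{hd}, options are so plentiful that each exploration is a fresh draw from $F$.

The platform announces in advance a \emph{mechanism} $\cM$, which is a set of \emph{blocked} slots. All other slots are \emph{open}. At the end of an open slot the agents share everything they know. Sharing comes after the slot's reward and so costs a myopic agent nothing; following~\cite{hd}, we take it to be truthful. The \emph{centralized policy} is $\cM=\emptyset$.

Call a reward \emph{good} if it exceeds $\mu$, and put
\[
p=F(\mu)\in(0,1),\qquad q=p^N .
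\]
Exploring pays $\mu$ in expectation. A myopic agent therefore exploits her best known option if it is good, and explores otherwise.\footnote{Ties at $\mu$ have probability zero when $F$ is continuous. Otherwise we break them in favor of exploring, which agrees with the formulas of~\cite{hd}.} Let $m_n(t)$ be the best reward known to agent $n$ at the start of slot $t$, with $m_n(0)=0$. Her expected reward in that slot, given the past, is her \emph{value}
\[
w_n(t)=\max\{\mu,m_n(t)\}.
\]

\subsection{Problem Formulation}

The \emph{social welfare} of $\cM$ and its \emph{gain} are
\[
V_\cM=\EE\sum_{t=0}^{T}\sum_{n=1}^{N}w_n(t),\qquad G_\cM=V_\cM-V_\emptyset .
\]
The platform wants to maximize $V_\cM$, or equivalently $G_\cM$. Problem~(14) of~\cite{hd} maximizes $G_\cM$ over a subfamily of mechanisms, so a guarantee against all mechanisms covers that problem too.

An exchange at the end of slot $T$ affects no reward, and one at the end of slot $T-1$ can only raise the final values $w_n(T)$. Opening these two slots never lowers welfare, so we assume throughout that $\cM\subseteq\{0,\ldots,T-2\}$. The maximal runs of blocked slots are the \emph{windows}
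\[
W_m=\{T_m,\ldots,T_m+\Delta_m-1\},\qquad m=1,\ldots,M,
\]
listed from left to right. Thus
\begin{equation}\label{spacing}
\Delta_m\ge1,\qquad T_m+\Delta_m\le T-1,\qquad T_{m+1}\ge T_m+2 .
\end{equation}

\section{Coupling Analysis of Decentralized Communication}\label{S3}

We first place every mechanism on the same probability space as the centralized policy. We then read off the gain of a mechanism and deduce the guarantee for a single window.

\subsection{Comparison with the Centralized Policy}

Draw a table of independent rewards $X_{n,t}\sim F$, with a row for each agent $n$ and a column for each integer $t\ge0$. Agent $n$ receives $X_{n,t}$ if she explores in slot $t$. Her decision depends only on earlier columns, so this realizes the model under every mechanism.

Let $Z_n(t)$ be the first good entry among $X_{n,0},\ldots,X_{n,t-1}$, or $\mu$ if there is none. This is the value agent $n$ would have in slot $t$ if she were alone. Put $Z(t)=\max_n Z_n(t)$, which is nondecreasing in $t$. Let $\tau$ be the first column that contains a good entry, so that
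\[
\PP(\tau\ge t)=q^t .
\]
None of these variables depends on the mechanism.

\begin{lemma}\label{path}
Let $\sigma=\min\{t\ge\tau:t\notin\cM\}$. Under $\cM$,
\[
w_n(t)=\begin{cases}
Z_n(t),&\text{if }t\le\sigma,\\
Z(\sigma+1),&\text{if }t>\sigma.
\end{cases}
\]
Under the centralized policy, every agent's value in slot $t$ is
\[
C(t)=Z(\min\{t,\tau+1\}).
\]
\end{lemma}

Appendix~\ref{Apath} proves the lemma. Exchanges before $\sigma$ have nothing good to report, and exchanges after $\sigma$ have nothing new to report.

The lemma suggests two quantities:
\begin{equation}\label{xy}
x_t=\EE[C(t)-Z_1(t)],\qquad y_t=\EE[Z(t)-C(t)].
\end{equation}
Relative to the centralized policy, $x_t$ is what an agent loses in slot $t$ by still being alone, and $y_t$ is what she gains when $t$ slots of separate search are pooled. Neither depends on $T$.

\begin{lemma}\label{closed}
We have $y_t>0$ for all $t\ge2$. Moreover,
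\begin{equation}\label{integrals}
x_t=\int_\mu^1(A_t-B_t)\,dr,\qquad y_t=\int_\mu^1(B_t-A_t^N)\,dr,
\end{equation}
where
\begin{align*}
A_t(r)&=1-(1-F(r))\frac{1-p^t}{1-p},\\
B_t(r)&=1-(1-F(r)^N)\frac{1-q^t}{1-q}.
\end{align*}
\end{lemma}

Appendix~\ref{Aclosed} proves the lemma. The integrals in~\eqref{integrals} are the definitions of $x_t$ and $y_t$ in \cite[(9), (10)]{hd}. We need them only to confirm that the algorithm below is the one in~\cite{hd}. The welfare analysis uses~\eqref{xy} and the sign of $y_t$.

\subsection{Guarantee for a Single Window}

For a horizon $H$ and a window length $\Delta<H$, define
\begin{equation}\label{g}
g(H,\Delta)=N\Big((H-\Delta)\,y_{\Delta+1}-\sum_{t=1}^{\Delta}x_t\Big).
\end{equation}
The next statement is the welfare formula of \cite[Lemma~3.3]{hd}.

\begin{proposition}\label{gain}
Every mechanism satisfies
\[
G_\cM=\sum_{m=1}^{M}q^{T_m}\,g(T-T_m,\Delta_m).
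\]
In particular, the single window $\{0,\ldots,\Delta-1\}$ has gain $g(T,\Delta)$.
\end{proposition}

Appendix~\ref{Again} proves the proposition. Only a window that contains $\tau$ can change the outcome. With probability $q^{T_m}$ nothing good is found before window $m$, and the process then starts afresh with horizon $T-T_m$.

Algorithm~\ref{alg} restates the algorithm of~\cite{hd} in this notation. As is implicit there, an arithmetic operation or an evaluation of one integral in~\eqref{integrals} counts as one step.

\begin{algorithm}
\caption{Best Single Initial Window (Hu and Duan~\cite{hd})}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $T$, $N$, $F$
\STATE For $1\le\Delta\le T-1$, compute $y_{\Delta+1}$ and $S_\Delta=\sum_{t=1}^{\Delta}x_t$
\IF{$T\le\Delta+S_\Delta/y_{\Delta+1}$ for all these $\Delta$}
  \RETURN $\tilde\cM=\emptyset$
\ENDIF
\STATE Find $\Delta^*\in\{1,\ldots,T-1\}$ that maximizes $g(T,\Delta)$
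\RETURN $\tilde\cM=\{0,\ldots,\Delta^*-1\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{Hu and Duan \cite[Theorem~3.5]{hd}}]\label{main}
Let $\tilde\cM$ be the output of Algorithm~\ref{alg}, and let
\[
\rho=1-\frac{F(\mu)^{2N}-F(\mu)^{TN}}{1-F(\mu)^{TN}}=\frac{1-q^2}{1-q^T}.
\]
\begin{enumerate}
\item[(i)] The algorithm takes $O(T)$ steps.
\item[(ii)] For every mechanism $\cM$, we have $G_{\tilde\cM}\ge\rho\,G_\cM$ and $V_{\tilde\cM}\ge\rho\,V_\cM$.
\item[(iii)] For fixed $F$, the ratio $\rho$ tends to $1$ as $N\to\infty$, uniformly in $T$. Hence the algorithm is asymptotically optimal.
\item[(iv)] For fixed $F$ and $N$, we have $V_{\tilde\cM}-V_\emptyset=\Theta(T)$ as $T\to\infty$.
\end{enumerate}
\end{theorem}

Appendix~\ref{Amain} proves the theorem. The proof also explains the constant: $\rho$ is the probability that the first good discovery comes in the first two slots, given that it comes before slot $T$. By (ii), some mechanism beats the centralized policy exactly when the test in line~2 fails, which is the criterion of \cite[Proposition~3.2]{hd}.

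As an illustration of (iv), take $N=2$ and $F$ uniform. Then $x_1=1/12$ and $y_2=1/48$, so blocking slot $0$ alone gains $g(T,1)=(T-5)/24$.

\section{Conclusions}

We have reproved the single-window guarantee of Hu and Duan by comparing mechanisms on a common table of rewards. A mechanism acts on myopic agents only through the first exchange that follows a good discovery. Its gain is therefore a weighted sum of single-window gains. The approximation ratio and the linear gain follow because pooling a longer period of separate search can only improve the option on which the agents settle, and does so with positive probability.

\onecolumn
\appendix

\section{Proof of Lemma~\ref{path}}\label{Apath}

An exchange before slot $\tau$ contains no good reward, so it changes no value and no decision. The slots $\tau,\ldots,\sigma-1$ are blocked. Up to and including slot $\sigma$, each agent therefore acts as if alone: she explores until she meets the first good entry of her row and then keeps it. This gives $w_n(t)=Z_n(t)$ for $t\le\sigma$. The exchange at the end of slot $\sigma$ gives everyone the best of the entries kept so far, which is $Z(\sigma+1)$ and is good because $\sigma\ge\tau$. Nobody explores again, so the values stay there.

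Under the centralized policy $\sigma=\tau$. Since $Z_n(t)=\mu=Z(t)$ for $t\le\tau$, every agent then has value $Z(\min\{t,\tau+1\})$. \qed

\section{Proof of Lemma~\ref{closed}}\label{Aclosed}

Since $Z$ is nondecreasing, $Z(t)\ge C(t)$ on every outcome. Fix $c\in(\mu,1)$. With positive probability, $X_{1,0}$ is the only good entry of column $0$ and $X_{1,0}\le c<X_{2,1}$. On this event $C(t)=X_{1,0}<X_{2,1}\le Z(t)$ for all $t\ge2$. Hence $y_t>0$.

Let $r\in[\mu,1]$. Summing over the position of the first good entry of row $1$ gives
\[
\PP(Z_1(t)>r)=\sum_{k=0}^{t-1}p^k(1-F(r))=1-A_t(r).
\]
The rows are independent, so $\PP(Z(t)\le r)=A_t(r)^N$. The variable $C(t)$ is the first good one among the first $t$ column maxima, or $\mu$ if there is none. The same sum with $F^N$ in place of $F$ therefore gives $\PP(C(t)\le r)=B_t(r)$. Now~\eqref{integrals} follows from $\EE Y=1-\int_\mu^1\PP(Y\le r)\,dr$, which holds for every random variable $Y$ with values in $[\mu,1]$. \qed

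\section{Proof of Proposition~\ref{gain}}\label{Again}

Let $D=\sum_{t=0}^T\sum_{n=1}^N(w_n(t)-C(t))$, so that $G_\cM=\EE D$. If $\tau\notin\cM$, then $\sigma=\tau$ and $D=0$ by Lemma~\ref{path}. It thus suffices to show that each window $W=\{s,\ldots,s+\Delta-1\}$ of $\cM$ satisfies
\begin{equation}\label{onewindow}
\EE\big[D\,\ind\{\tau\in W\}\big]=q^s\,g(T-s,\Delta).
\end{equation}

Suppose first that $s=0$. We claim that, on every outcome,
\begin{equation}\label{identity}
D\,\ind\{\tau<\Delta\}=N(T-\Delta)\big(Z(\Delta+1)-C(\Delta+1)\big)-\sum_{t=1}^{\Delta}\sum_{n=1}^N\big(C(t)-Z_n(t)\big).
\end{equation}
If $\tau<\Delta$, then $\sigma=\Delta$ and $C(t)=C(\Delta+1)$ for all $t>\Delta$, so~\eqref{identity} is Lemma~\ref{path} summed over agents and slots. If $\tau\ge\Delta$, then $C(\Delta+1)=Z(\Delta+1)$ and $C(t)=Z_n(t)=\mu$ for $t\le\Delta$, so both sides vanish. By~\eqref{xy} and the symmetry of the rows, the right side of~\eqref{identity} has expectation $g(T,\Delta)$.

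For general $s$, condition on the event $\{\tau\ge s\}$, which contains $\{\tau\in W\}$ and has probability $q^s$. It depends only on the first $s$ columns, so the remaining columns again form a table of independent draws from $F$. On this event the first $s$ slots contribute nothing to $D$, and deleting them merely shifts $Z_n$, $C$, $\tau$ and $\sigma$ back by $s$ slots. We are then in the case $s=0$ with horizon $T-s$, which gives~\eqref{onewindow}. \qed

\section{Proof of Theorem~\ref{main}}\label{Amain}

Since $y_{\Delta+1}>0$, the test in line~2 says that $g(T,\Delta)\le0$ for all $1\le\Delta\le T-1$. By Proposition~\ref{gain}, the gain of the output is therefore
\begin{equation}\label{output}
G_{\tilde\cM}=\max\{0,\,g(T,1),\ldots,g(T,T-1)\}.
\end{equation}

(i) With the running sum $S_\Delta=S_{\Delta-1}+x_\Delta$, each of the $T-1$ candidate lengths takes a bounded number of steps.

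(ii) Since $y_{\Delta+1}>0$, the function $g(H,\Delta)$ increases with $H$. Every window of $\cM$ thus satisfies $g(T-T_m,\Delta_m)\le g(T,\Delta_m)\le G_{\tilde\cM}$. By~\eqref{spacing}, the pairs $\{T_m,T_m+1\}$ are disjoint subsets of $\{0,\ldots,T-1\}$, so
\[
(1-q^2)\sum_{m=1}^M q^{T_m}=\sum_{m=1}^M\PP\big(\tau\in\{T_m,T_m+1\}\big)\le\PP(\tau<T)=1-q^T .
\]
As $G_{\tilde\cM}\ge0$, Proposition~\ref{gain} gives $G_\cM\le G_{\tilde\cM}\sum_m q^{T_m}\le G_{\tilde\cM}/\rho$. Since $\rho\le1$ and $V_\emptyset\ge0$, we also get $V_{\tilde\cM}=V_\emptyset+G_{\tilde\cM}\ge\rho(V_\emptyset+G_\cM)=\rho V_\cM$.

(iii) We have $1-p^{2N}\le\rho\le1$ and $p<1$.

(iv) All values lie in $[0,1]$, and in slot $0$ they equal $\mu$ under every mechanism. Together with~\eqref{output}, this gives
\[
N\big((T-1)\,y_2-x_1\big)=g(T,1)\le G_{\tilde\cM}\le NT .
\]
Here $x_1$ and $y_2>0$ do not depend on $T$, so $G_{\tilde\cM}=\Theta(T)$. \qed

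\end{document}
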